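\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\hat{\mathbf{h}}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\title{A Forward Proof of the Angle Bound\\ for Target Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Forward Proof of the Angle Bound for Target Propagation}
\institute{}
\maketitle

\begin{abstract}
Target propagation trains a deep network by sending desired activations down through inverses of its layers. Its basic guarantee, due to Lee, Zhang, Fischer and Bengio, is that with exact inverses the cosine between its update and that of back-propagation is asymptotically at least $1/\kappa$, where $\kappa$ is the condition number of the forward Jacobian. Existing analyses solve for the target to first order by inverting Jacobians. We show that there is no need to solve for it. Reading one inner product in two ways gives $\cos\alpha\ge(\cos\beta)/\kappa$, where $\alpha$ is the angle between the updates and $\beta$ is an angle between a chord and a tangent of the forward mapping. The definition of the derivative gives $\beta\to0$, and the theorem follows with one of its two error terms equal to zero. We also give a short proof of the companion theorem on difference target propagation.
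\end{abstract}

\section{Introduction}

Back-propagation tells each layer of a network how the loss depends on its activations. Target propagation instead tells each layer which activations it ought to have produced~\cite{lecun,bengio14,lee}. It is not obvious that the two instructions agree, since the first passes through transposed Jacobians and the second through inverse mappings. The main theorem of Lee et al.~\cite[Theorem~1]{lee} says that, for exact inverses and a small step, the two weight updates form an acute angle, controlled by a condition number.

Their proof has four stages: (1) a Taylor expansion of the composed feedback mappings, (2) the identification of the feedback Jacobians with inverses of the forward ones, (3) trace computations for the inner product and the norms of the updates, and (4) the tracking of the Taylor remainder through the numerator and the denominator of the cosine. We know of no other complete proof in the literature. Later work interprets the outcome of (1) and (2) as a Gauss--Newton step~\cite{meulemans,ernoult,castiglione}. One can shorten (3) and (4) by passing to the limit and using the textbook estimate for the angle between a Newton direction and the gradient~\cite[Sect.~11.2]{nocedal}, but that route still needs the theorem on differentiating an inverse function.

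The proof given here removes (1) and (2), and replaces (3) and (4) by one exact identity. It uses no derivative of a feedback mapping and no inverse Jacobian. Its closest precedent is an informal calculation of Bengio~\cite[Sect.~4]{bengio20}, who also linearizes the forward mapping. He then inverts the Gauss--Newton matrix to solve for the target, and does not derive an angle bound there. The rank-one form of the updates is taken from~\cite{lee}. The fact that a matrix distorts angles by at most its condition number is classical. It underlies the Newton estimate just mentioned, and its sharp form, which we do not need, is the generalized Wielandt inequality~\cite{lin}. Our contribution is to apply this principle to the actual target, so that the target never has to be computed.

Section~\ref{sec:tp} states both theorems of~\cite{lee} and explains the argument. Section~\ref{sec:ex} gives two examples, which are not used in the proofs. The proofs are in the Appendix.

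\section{Target Propagation}\label{sec:tp}

\subsection{Formulating the updates}\label{sec:setup}

Fix a training example $(\mathbf{x},\mathbf{y})$ and a network
\begin{equation}\label{eq:net}
\bh_0=\mathbf{x},\qquad \bh_k=f_k(\bh_{k-1})=W_k s_k(\bh_{k-1}),\quad k=1,\dots,M,
\end{equation}
where each $s_k$ acts element-wise and is differentiable and increasing. Let $\bl$ be the gradient of the loss $L(\bh_M,\mathbf{y})$ with respect to $\bh_M$. A step size $\hat\eta>0$ and feedback mappings $g_k$ determine the targets
\begin{equation}\label{eq:targets}
\bt_M=\bh_M-\hat\eta\,\bl,\qquad \bt_{k-1}=g_k(\bt_k).
\end{equation}

Now fix a layer $i$ and put
\[
F=f_M\circ\dots\circ f_{i+1},\qquad \bd=\bh_i-\bt_i,\qquad \bv=s_i(\bh_{i-1}),
\]
with $F$ the identity if $i=M$. Let $J=J_{f_M}\cdots J_{f_{i+1}}$ be the Jacobian of $F$ at $\bh_i$. Its extreme singular values, which are also those of $J^T$, are $\lambda_{min}$ and $\lambda_{max}$. Back-propagation follows the negative gradient of $L$ in $W_i$. Target propagation follows that of $\|W_i\bv-\bt_i\|^2$, with $\bt_i$ held fixed. The updates are therefore
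\begin{equation}\label{eq:updates}
\delta W_i^{bp}=-(J^T\bl)\,\bv^T,\qquad \delta W_i^{tp}=-2\,\bd\,\bv^T .
\end{equation}
Angles between matrices refer to the entry-wise inner product, and $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm.

\subsection{How to compare a target with a gradient}

The hypothesis $g_k=f_k^{-1}$ means that $f_k$ is one-to-one and that its inverse is defined around $\bh_k$, where the targets lie. For the layers~\eqref{eq:net}, this says that $s_k$ is strictly increasing and $W_k$ is invertible. Hence $g_k=s_k^{-1}\circ W_k^{-1}$ is continuous, because a continuous strictly increasing function of one real variable has a continuous inverse.\footnote{Biases change nothing: $\bv$ gains a coordinate equal to $1$, and $g_k$ subtracts the bias first.} We need no other regularity of $g_k$.

The theorem presupposes that its terms are defined. The angle requires $\bl\ne\mathbf{0}$ and $\bv\ne\mathbf{0}$, and the ratio $\kappa=\lambda_{max}/\lambda_{min}$ requires $\lambda_{min}>0$. The proof in~\cite{lee} divides by all three quantities $\|\bl\|$, $\|\bv\|$ and $\lambda_{min}$, and we make these conditions explicit.

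\begin{theorem}[Lee et al.]\label{th:1}\footnote{Proved in Appendix~\ref{app:1}.}
In the network~\eqref{eq:net}, let $g_k=f_k^{-1}$ for all $k$, and let $\bl$, $\bv$ and $\lambda_{min}$ be non-zero. For all sufficiently small $\hat\eta>0$, the updates $\delta W_i^{tp}$ and $\delta W_i^{bp}$ form an angle $\alpha$ with
\begin{equation}\label{eq:main}
0<\frac{1+\Delta_1(\hat\eta)}{\frac{\lambda_{max}}{\lambda_{min}}+\Delta_2(\hat\eta)}\le\cos\alpha\le1,
\end{equation}
where $\Delta_1(\hat\eta)$ and $\Delta_2(\hat\eta)$ tend to $0$ as $\hat\eta\to0$.
\end{theorem}

The idea is to measure the angle at the output, where the target is known. The mapping $F$ takes the segment from $\bt_i$ to $\bh_i$ to a curve from $\bt_M$ to $\bh_M$. The chord of this curve is exactly $\hat\eta\bl$, and its tangent at $\bh_M$ is $J\bd$. The angle $\beta$ between them vanishes as the segment shrinks. The identity $\langle J^T\bl,\bd\rangle=\langle\bl,J\bd\rangle$ then converts $\cos\beta$ into $\cos\alpha$, losing at most a factor $\kappa$. This gives~\eqref{eq:main} with
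\[
\Delta_1=\cos\beta-1,\qquad \Delta_2=0 .
\]

\subsection{Difference target propagation}

For feedback mappings that are only approximate inverses, Lee et al.\ replace the second rule in~\eqref{eq:targets} by
\begin{equation}\label{eq:dtp}
\bt_{i-1}=\bh_{i-1}+g_i(\bt_i)-g_i(\bh_i).
\end{equation}
Their second theorem says that reaching this target brings the next layer closer to its own target. Here $f_i$ need not have the form~\eqref{eq:net}.

\begin{theorem}[Lee et al.]\label{th:2}\footnote{Proved in Appendix~\ref{app:2}.}
Let $f_i$ be differentiable at $\bh_{i-1}$ and $g_i$ at $\bh_i=f_i(\bh_{i-1})$, with Jacobians $J_{f_i}$ and $J_{g_i}$. Suppose that all eigenvalues of $(I-J_{f_i}J_{g_i})^T(I-J_{f_i}J_{g_i})$ are below $1$. Whenever $\bt_i\ne\bh_i$ is close enough to $\bh_i$, the target~\eqref{eq:dtp} satisfies
\[
\|\bt_i-f_i(\bt_{i-1})\|^2<\|\bt_i-\bh_i\|^2 .
\]
\end{theorem}

Our proof of this statement rests on the same linearization as the original one. It is shorter because the chain rule replaces two nested expansions and the square is never multiplied out.

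\section{Examples}\label{sec:ex}

Both examples have two layers of width two, with $i=1$ and $f_1$ the identity. The loss is $\frac12\|\bh_2-\mathbf{y}\|^2$, so any $\bl$ can be obtained by choosing $\mathbf{y}$.

\subsection{A network that attains the bound}

Take $\mathbf{x}=(1,1)^T$, $s_2(t)=e^{t-1}$, $W_2=I$ and $\bl=(1,2)^T$. Then $J=I$, so $\kappa=1$ and $\alpha=\beta$, and our lower bound is an equality. For $0<\hat\eta<\frac12$ the vector
\[
\bd=-\bigl(\log(1-\hat\eta),\ \log(1-2\hat\eta)\bigr)^T
\]
is not parallel to $\bl$, since $1-2\hat\eta\ne(1-\hat\eta)^2$. Thus $\cos\alpha<1/\kappa$, and the remaining error term $\Delta_1$ cannot be removed in general.

\subsection{An invertible network with a singular Jacobian}

In~\cite{lee}, the condition $\lambda_{min}>0$ is inferred from the invertibility of the layers. This is valid when the activations have positive derivatives, as the hyperbolic tangent does. In general the condition has to be assumed, and without it the angle need not even be acute. Take
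\[
\mathbf{x}=\begin{pmatrix}0\\1\end{pmatrix},\qquad s_2(t)=t^3,\qquad
W_2=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad \bl=\begin{pmatrix}-2\\1\end{pmatrix}.
\]
Both layers are bijections. We have $J^T\bl=(0,-3)^T$ and $s_2(\bt_1)=(3\hat\eta,\,1-\hat\eta)^T$, so
\[
\langle J^T\bl,\bd\rangle=-3\bigl(1-\sqrt[3]{1-\hat\eta}\,\bigr)<0 .
\]
By~\eqref{eq:updates}, the updates form an obtuse angle for every $\hat\eta>0$.

\section{Conclusion}

The angle bound for target propagation follows from two elementary facts: a short chord is nearly parallel to the tangent, and a matrix stretches each vector by a factor between its extreme singular values. The feedback path enters only by supplying a nearby point that the forward path maps to the output target. Differentiating it is unnecessary, and so is the second error term in the bound.

\appendix
\section*{\huge Appendix}

\section{Proof of Theorem 1}\label{app:1}

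\begin{proof}
Since the inverses are exact, $F(\bh_i)-F(\bh_i-\bd)=\hat\eta\bl$, and in particular $\bd\ne\mathbf{0}$. Since they are continuous, $\bd\to\mathbf{0}$ as $\hat\eta\to0$. By the definition of the derivative $J$,
\[
\frac{\|\hat\eta\bl-J\bd\|}{\|J\bd\|}
\le\frac{\|F(\bh_i)-F(\bh_i-\bd)-J\bd\|}{\lambda_{min}\|\bd\|}\longrightarrow0 .
\]
The left side is the distance from the unit vector $J\bd/\|J\bd\|$ to a positive multiple of $\bl$. So the angle $\beta$ between $\bl$ and $J\bd$ tends to $0$, and $\cos\beta>0$ for small $\hat\eta$.

The mapping $\mathbf{a}\mapsto\mathbf{a}\bv^T$ multiplies all inner products by $\|\bv\|^2$, so by~\eqref{eq:updates}, $\alpha$ is the angle between $J^T\bl$ and $\bd$. The identity $\langle J^T\bl,\bd\rangle=\langle\bl,J\bd\rangle$ now gives
\[
\cos\alpha=\frac{\|\bl\|}{\|J^T\bl\|}\cdot\frac{\|J\bd\|}{\|\bd\|}\,\cos\beta
\;\ge\;\frac{\lambda_{min}}{\lambda_{max}}\,\cos\beta\;>\;0 .
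\]
This is~\eqref{eq:main} with $\Delta_1=\cos\beta-1\to0$ and $\Delta_2=0$. \qed
\end{proof}

\section{Proof of Theorem 2}\label{app:2}

\begin{proof}
As a function of $\be=\bt_i-\bh_i$, the vector $\bt_i-f_i(\bt_{i-1})$ equals
\[
\varphi(\be)=\bh_i+\be-f_i\bigl(\bh_{i-1}+g_i(\bh_i+\be)-g_i(\bh_i)\bigr).
\]
We have $\varphi(\mathbf{0})=\mathbf{0}$. By the chain rule, the Jacobian of $\varphi$ at $\mathbf{0}$ is $I-J_{f_i}J_{g_i}$, whose operator norm $\rho$ is below $1$ by hypothesis. Hence $\|\varphi(\be)\|\le\rho\|\be\|+o(\|\be\|)<\|\be\|$ for all sufficiently small $\be\ne\mathbf{0}$. \qed
\end{proof}

\end{document}
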